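# A Pole Assignment Theorem for Koopman Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Costs on the Koopman spectrum have been proposed as the nonlinear counterpart of pole assignment. This raises the question of which Koopman spectra feedback can produce. We study control-affine systems with nondegenerate noise on a closed manifold of dimension at least two. If the control fields satisfy the Lie rank condition at one point, then every finite conjugation-invariant multiset in the open left half-plane is exactly the leading nonzero spectrum of the generator under some smooth static feedback. The remaining spectrum can be placed arbitrarily far to the left, and the feedback can be supported in an arbitrarily small ball. Assignability from every ball is equivalent to the rank condition on a dense set. For arbitrary control fields, assignability by finite-state controllers is equivalent to a Hautus test on Koopman eigenfunctions.

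## 1 Introduction

Spectral design of linear systems rests on a theorem of Wonham (1967): a system is controllable if and only if state feedback can give it any conjugation-invariant multiset of poles. The theorem tells a designer which spectral specifications are feasible before any optimization begins.

Ohnishi et al. (2024) introduced the Koopman Spectrum Nonlinear Regulator (KSNR) to carry spectral design over to nonlinear random dynamical systems. It minimizes a cost on the closed-loop Koopman operator together with a cumulative cost. Their analysis concerns learning a minimizer, and it leaves open the feasibility question that Wonham's theorem answers in the linear case.

There are reasons to expect strong restrictions. A Koopman operator preserves positivity, and feedback changes only the first-order part of its generator, along a few directions. There are infinitely many eigenvalues, and all the unwanted ones must be kept away. For a linear system with linear feedback and additive noise, every eigenvalue of the generator is a sum of poles (Metafune et al., 2002). This work shows that, under a controllability condition, nonlinear feedback removes every restriction on the leading eigenvalues other than stability and conjugation symmetry.

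**Contributions.** First, we prove a pole assignment theorem for static feedback, together with its converse (Theorem 3.1). The assignment is exact, allows any algebraic multiplicities, and concerns the full infinite-dimensional generator. Second, we deduce the optimal value of KSNR over all smooth feedbacks when the spectrum cost depends on the leading eigenvalues (Corollary 3.4). Third, for arbitrary control fields, including a single input, we characterize assignability by controllers with finite memory (Theorem 4.1).

> **Key Takeaways.** Controllability at one point gives complete control over the leading Koopman eigenvalues, and two generic inputs suffice in any dimension. The eigenvalues can be assigned while changing finite-horizon behavior arbitrarily little. Hence a cost on these eigenvalues shapes such behavior only in combination with a restriction on the policy class or on the control effort.

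**Notation.** For $R>0$, let $\mathbb C_R=\{s:\operatorname{Re}s\ge -R\}$. The multiset of eigenvalues of $\mathcal L$ in $\mathbb C_R$, with algebraic multiplicities, is $\operatorname{sp}_R(\mathcal L)$. Vector fields act as derivations. For a function or measure on $[0,\infty)$, we write $\hat\nu(s)=\int e^{-st}\nu(dt)$. Bars $|\cdot|$ also denote the mass of a positive measure and the volume of a set. A meromorphic function is *real* if it commutes with conjugation. The constant $C$ may change from line to line.

## 2 Related work

Iwata and Kawahara (2022) train policies to bring the eigenvalues of a learned Koopman model close to a target. Wang et al. (2025) assign some of the state-dependent "nonlinear eigenvalues" of a vector field, provided a nonlinear Sylvester equation is solvable. Breiten et al. (2018) and Kalise et al. (2025) control the slow modes of a Fokker–Planck equation, the former using a Hautus test. Their controls depend on the probability density, whereas ours observe a single trajectory.

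The closest results come from inverse spectral theory. Colin de Verdière (1987) prescribes any finite part of the real spectrum of a Laplacian by choosing the metric, in dimension at least three. We borrow his strategy of realizing the spectrum stably in a singular model and transferring it by a topological argument. Bony and Michel (2024) construct nonreversible metastable diffusions whose two leading nonzero eigenvalues are nonreal or form a Jordan block. Boyle and Handelman (1991) characterize the nonzero spectra of primitive nonnegative matrices. Enlarging the spectral gap by a drift is studied by Franke et al. (2010) and Lelièvre et al. (2013). To our knowledge, prescribing an arbitrary complex leading spectrum was open even when every drift is allowed.

Several other ideas enter the proof. Oscillating controls generate Lie brackets (Sussmann and Liu, 1991), and a related effect occurs in homogenization (Lejay and Lyons, 2005). High-contrast diffusions can converge to nonlocal models (Camar-Eddine and Seppecher, 2002). We also use genericity through unique continuation, as in Uhlenbeck (1976), and controller design by interpolation, as in Youla et al. (1976).

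Section 3 treats static feedback and Section 4 treats controllers with memory. All proofs are in the appendices.

## 3 Koopman pole assignment

### 3.1 Dynamical system model

Let $\mathcal X$ be a closed connected smooth manifold of dimension $d$. Consider

$$dx_t=\Big(f+\sum_{i=1}^m u_ig_i\Big)(x_t)\,dt+\sum_k\sigma_k(x_t)\circ dW_t^k .$$

All vector fields are smooth, and the finitely many $\sigma_k$ span every tangent space. A *static feedback* is a function $u\in C^\infty(\mathcal X;\mathbb R^m)$. Its generator and its Koopman operator on $C(\mathcal X)$ are

$$\mathcal L_u=\mathcal L_0+\sum_iu_ig_i,\qquad \mathcal L_0=f+\tfrac12\sum_k\sigma_k^2,\qquad \mathscr K(u)=e^{\mathcal L_u}.$$

Thus $\mathscr K(u)$ is the operator of Ohnishi et al. (2024) for the system sampled at integer times. The multiset $\operatorname{sp}_R(\mathcal L_u)$ is finite and invariant under conjugation. It contains $0$ once, and its other members have negative real part.

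**Definition 3.1.** An *$R$-target* is a finite, possibly empty, conjugation-invariant multiset $\Sigma\subset\{-R<\operatorname{Re}s<0\}$. A point is *bracket generating* if $g_1,\dots,g_m$ and their iterated Lie brackets span the tangent space there.

### 3.2 Assignment by static feedback

**Theorem 3.1.** *Let $d\ge2$. The following are equivalent.*

*(a) The bracket-generating points are dense in $\mathcal X$.*

*(b) For every nonempty open set $U$, every $R>0$ and every $R$-target $\Sigma$, some static feedback $u$ supported in $U$ satisfies*

$$\operatorname{sp}_R(\mathcal L_u)=\{0\}\cup\Sigma .$$

*(c) For every nonempty open set $U$ and every $R>0$, some static feedback $u$ supported in $U$ satisfies $\operatorname{sp}_R(\mathcal L_u)=\{0\}$.*

*Moreover, the conclusion of (b) holds for any open set $U$ that contains one bracket-generating point.*

**Remark 3.2 (On the hypotheses).** A generic pair of vector fields has a bracket-generating point (Lobry, 1972). The unicycle on $\mathbb T^3$, with $g_1=\cos x_3\,\partial_1+\sin x_3\,\partial_2$ and $g_2=\partial_3$, is bracket generating everywhere. Any nominal feedback can be absorbed into $f$.

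**Remark 3.3 (Two reformulations).** Take control fields that span every tangent space. The theorem then says that, on any closed connected Riemannian manifold with $d\ge2$, every target is the leading nonzero spectrum of $\Delta+v$ for some smooth vector field $v$.

In terms of $\mathscr K(u)$, let $0<\varepsilon<1$. Any finite conjugation-invariant multiset in $\{\varepsilon<|z|<1\}$ whose negative members have even multiplicity is, together with $1$, attainable as the spectrum in $\{|z|\ge\varepsilon\}$. The parity condition is necessary because the logarithms of a negative eigenvalue occur in conjugate pairs.

The construction has four steps.

1. We make a small ball perfectly mixing and call it a *hub*. The rest of the system then acts through one meromorphic function $Z$ (Appendix C).
2. We attach a network of random delays that produces the target (Appendix D). The delay laws must be positive and must add no slow modes of their own. Dickman's function makes this possible because its Laplace transform has no zeros.
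3. We realize the network as a limit of elliptic operators (Appendix E).
4. Homogenization replaces those operators by closed-loop generators (Appendix B).

A finite-dimensional parameter is carried through all the limits, and Brouwer's theorem removes the final error (Appendix A).

### 3.3 Consequence for the regulator

Fix finitely many initial states $x_{0,n}$, finite horizons $H_n$, and a bounded measurable cost $c\ge0$ on $\mathcal X$. The cumulative cost of KSNR is

$$J^u=\sum_n\mathbb E\Big[\sum_{h=0}^{H_n-1}c(x_h)\,\Big|\,u,\ x_0=x_{0,n}\Big].$$

**Corollary 3.4.** *Let $d\ge2$ and suppose that some point is bracket generating. Let $\Lambda\ge0$ be any function of the multiset of eigenvalues of modulus at least $\varepsilon$, where $0<\varepsilon<1$. Then, over all static feedbacks,*

$$\inf_u\big\{\Lambda[\mathscr K(u)]+J^u\big\}=\inf_u\Lambda[\mathscr K(u)]+\inf_uJ^u .$$

No continuity of $\Lambda$ is needed, since the assignment is exact.

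## 4 Controllers with memory and the Hautus test

A *finite-state controller* consists of a finite set $I$, static feedbacks $u^i$ for $i\in I$, and smooth switching rates $q_{ij}(x)\ge0$. The closed loop lives on $\mathcal X\times I$ and has generator

$$(\mathcal L\varphi)_i=\mathcal L_{u^i}\varphi_i+\sum_jq_{ij}(\varphi_j-\varphi_i).$$

**Definition 4.1.** A number $\lambda\ne0$ is a *fixed mode* if some smooth $\varphi\neq0$ satisfies $\mathcal L_0\varphi=\lambda\varphi$ and $g_1\varphi=\dots=g_m\varphi=0$.

For a linear system and a linear observable, these equations are the test of Hautus (1969).

**Theorem 4.1.** *For any $d\ge1$, any control fields and any $R>0$, the following are equivalent.*

*(a) There is no fixed mode in $\mathbb C_R$.*

*(b) Some finite-state controller satisfies $\operatorname{sp}_R(\mathcal L)=\{0\}$.*

*(c) For every $R$-target $\Sigma$, some finite-state controller satisfies $\operatorname{sp}_R(\mathcal L)=\{0\}\cup\Sigma$.*

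*In (b) and (c), the feedbacks $u^i$ can be taken arbitrarily small in the supremum norm.*

**Remark 4.2 (On Theorem 4.1).** The main implication is (a)$\Rightarrow$(b), which removes the slow modes of the plant. The new modes in (c) may be carried by the controller.

As a single-input example, take $\mathcal L_0=\Delta+\sin x_2\,\partial_1$ and $g_1=\partial_2$ on $\mathbb T^2$. A function $\varphi(x_1)$ satisfying $\varphi''+\sin x_2\,\varphi'=\lambda\varphi$ is constant, so (a) holds for every $R$.

## 5 Discussion and conclusion

Wonham's theorem has two counterparts for Koopman operators of noisy systems. The Lie rank condition decides assignability by localized static feedback, and a Hautus test decides assignability with finite memory. Under either condition, an arbitrarily large spectral gap and an arbitrary leading spectrum are both attainable. Corollary 3.4 suggests that spectrum costs for rich policy classes should also involve modes, operator norms or control effort.

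## 6 Limitations

The results assume a compact state space, nondegenerate noise and continuous-time feedback. The proofs give no useful bound on the size of the static feedback or on the number of controller states. A large spectral gap obtained in this way describes asymptotic decay and need not give fast mixing over short times.

We prescribe algebraic multiplicities, but not Jordan forms or eigenfunctions. Corollary 3.4 does not cover costs on the entire spectrum. Finally, assignability by globally supported static feedback remains open when no point is bracket generating.

---

## A Forms and stable assignment

In Appendices A–E we assume $d\ge2$. Fix an $R$-target $\Sigma$ of size $n$, and put $P(s)=\prod_{\lambda\in\Sigma}(s-\lambda)$. Let $U$ contain a bracket-generating point. Shrink $U$ to a coordinate ball on which $d$ fixed iterated brackets form a frame. Choose a smooth volume $dx$ equal to Lebesgue measure on $U$, and write $\mathcal L_0=\operatorname{div}(A_0\nabla)+b_0\cdot\nabla$ with $A_0$ symmetric.

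A *model* consists of a closed, conjugation-invariant subspace $V\subset H^1(\mathcal X)$ and bounded measurable real coefficients $(A,b,\rho)$. We require $\rho$ and the symmetric part of $A$ to be uniformly positive. Its bilinear form is

$$B_s(\varphi,\psi)=\int\big(A\nabla\varphi\cdot\nabla\psi-(b\cdot\nabla\varphi)\psi+s\rho\varphi\psi\big)\,dx .$$

Define $\mathscr R(s)\phi\in V$ by $B_s(\mathscr R(s)\phi,\psi)=\int\rho\phi\psi$ for all $\psi\in V$. For large real $s$ the form is coercive and $\mathscr R(s)$ is compact on $L^2$. It extends meromorphically in $s$.

The poles of $\mathscr R$ are the *eigenvalues* of the model. Each residue is a projection whose rank is the multiplicity. For smooth coefficients and $V=H^1$, these are the eigenvalues of $\rho^{-1}(\operatorname{div}(A\nabla)+b\cdot\nabla)$.

Let $\Theta$ be a closed ball of radius $r_0>0$ about zero in the space of real polynomials of degree less than $n$. A *family* of models has a fixed space $V\ni1$ and coefficients that are continuous in measure in $\theta\in\Theta$, with uniform bounds.

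**Definition A.1.** A family *encloses* $\Sigma$ if, for every $\theta$, its eigenvalues in $\mathbb C_R$ lie in the interior of $\mathbb C_R$ and are the roots of $sP_\theta(s)$, where $P_\theta$ is monic of degree $n$ and

$$|P_\theta-P-\theta|<r_0 .$$

Families $\mathcal M^k$ *converge* to $\mathcal M$ if the following hold whenever $\theta_k\to\theta$.

- The eigenvalues of $\mathcal M^k_{\theta_k}$ in $\mathbb C_R$ stay bounded.
- In every sufficiently small disc about a point of $\mathbb C_R$, the models $\mathcal M^k_{\theta_k}$ and $\mathcal M_\theta$ eventually have equally many eigenvalues.

We use the same terms for the zeros of continuous families of real holomorphic functions vanishing at $0$. The polynomial $P_\theta$ is real, and it is continuous in $\theta$ by Lemma A.2(i) or Hurwitz's theorem.

**Lemma A.1.** *An enclosing family has a member whose spectrum in $\mathbb C_R$ is $\{0\}\cup\Sigma$. If $\mathcal M^k\to\mathcal M$ and $\mathcal M$ encloses $\Sigma$, then so does $\mathcal M^k$ for large $k$.*

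*Proof.* The map $\theta\mapsto\theta-(P_\theta-P)$ sends $\Theta$ into itself. At a Brouwer fixed point, $P_\theta=P$.

If the second claim failed, we could choose failing parameters $\theta_k\to\theta$ along a subsequence. By convergence, there are eventually exactly $n+1$ eigenvalues in $\mathbb C_R$, and they tend to the roots of $sP_\theta$. The strict conditions of Definition A.1 then hold at $\theta_k$, a contradiction. ∎

**Lemma A.2.** *Families converge in each of the following cases.*

*(i) The space is fixed, the bounds are uniform, and the coefficients converge in measure whenever $\theta_k\to\theta$.*

*(ii) The models are $(A+k\mathbf 1_SI,b,\rho)$ on $H^1$, with $S\subset U$ compact. The limit is $(A,b,\rho)$ on $\{\varphi:\nabla\varphi=0\text{ a.e. on }S\}$.*

*(iii) The models are $(A,b,\rho)(x,kx)$ on $H^1$. The coefficients are smooth in $(\theta,x,y)$, are $\mathbb Z^d$-periodic in $y$, and are independent of $y$ outside a compact subset of $U$. The limit is $(A^*,b^*,\langle\rho\rangle)$, where $\langle\cdot\rangle$ is the mean in $y$ and*

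$$A^*\xi=\langle A(\xi+\nabla_y\chi_\xi)\rangle,\qquad b^*\!\cdot\xi=\langle b\cdot(\xi+\nabla_y\chi_\xi)\rangle .$$

*Here $\chi_\xi$ is the periodic mean-zero solution of $\operatorname{div}_y\big(A(\xi+\nabla_y\chi_\xi)\big)=0$.*

*Proof.* Let $\varphi$ be an eigenfunction with eigenvalue $s\in\mathbb C_R$. The real part of $B_s(\varphi,\bar\varphi)=0$ bounds $\operatorname{Re}s$ and $\|\nabla\varphi\|/\|\varphi\|$. The imaginary part, to which the symmetric part of $A$ does not contribute, then bounds $\operatorname{Im}s$. These bounds are uniform in $k$.

Fix a large real $s$. The operators $\mathscr R_k(s):L^2\to H^1$ are uniformly bounded, so they are collectively compact on $L^2$. Every weak $H^1$ limit $\varphi$ of $\mathscr R_k(s)\phi$ solves the limit problem, for the following reasons.

- In (i), this follows from dominated convergence.
- In (ii), the energy bound puts $\varphi$ in the limit space, and the added term vanishes against test functions from that space.
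- In (iii), the gradients two-scale converge to $\nabla\varphi+\nabla_y\chi_{\nabla\varphi}$ (Allaire, 1992), which gives the stated coefficients.

Thus $\mathscr R_k(s)\to\mathscr R(s)$ strongly. Under strong, collectively compact convergence, the nonzero eigenvalues converge with their algebraic multiplicities (Anselone, 1971, Chapter 4). These eigenvalues are the numbers $1/(s-\lambda)$, where $\lambda$ is an eigenvalue of the model. ∎

The next lemma is a form of the Weinstein–Aronszajn formula. Suppose $V$ consists of the functions that are constant on each of finitely many disjoint compact Lipschitz domains $H_i$, called *hubs*. Let $V_0$ consist of the functions vanishing on all hubs. Define $h_j,h_j^*\in V$ to have value $\delta_{ij}$ on $H_i$ and to satisfy $B_s(h_j,V_0)=0=B_s(V_0,h_j^*)$. Put

$$Y_{ij}(s)=B_s(h_j,h_i^*).$$

Either argument may be replaced by any element of $V$ with the same hub values.

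**Lemma A.3.** *For every $\lambda$, we have $\operatorname{mult}_V(\lambda)=\operatorname{mult}_{V_0}(\lambda)+\operatorname{ord}_\lambda\det Y$.*

*Proof.* The difference of the two resolvents applied to $\phi$ is a combination of the $h_j$. Testing with the $h_i^*$ gives

$$\big(\mathscr R_V(s)-\mathscr R_{V_0}(s)\big)\phi=\sum_{i,j}h_j\,(Y^{-1})_{ji}\int\rho\phi h_i^* .$$

The $s$-derivatives of $h_j$ and $h_i^*$ lie in $V_0$, so $Y_{ij}'=\int\rho h_jh_i^*$. The trace of the difference is therefore $\operatorname{tr}(Y^{-1}Y')$. Take residues at $\lambda$. ∎

## B From elliptic operators to feedback

Call a family *smooth* if $V=H^1$ and its coefficients are smooth in $(\theta,x)$ and equal $(A_0,b_0,1)$ outside a compact subset of $U$. Its operators can be rewritten as $(A',b',1)$ with $A'=A_{\rm sym}/\rho$. We call $A'$ the *diffusion tensor*.

**Proposition B.1.** *If a smooth family encloses $\Sigma$, then so does a family $\mathcal L_{u_\theta}$ with feedbacks supported in $U$.*

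*Proof.* For small $\delta>0$, let $\omega(y)\ge0$ be smooth and periodic, with mean one, and supported within distance $\delta$ of $\mathbb Z^d$. Cutting off $-\xi\cdot y$ gives a periodic function $\chi^0_\xi$ such that

$$\xi+\nabla\chi_\xi^0=0\ \text{ on }\operatorname{supp}\omega,\qquad \|\nabla\chi^0_\xi\|_{L^2}\le C\delta^{d/2}|\xi|.\tag{B.1}$$

Below, $c(\theta,x)$ denotes a smooth function with compact support in $U$.

*Step 1: restoring the diffusion tensor.* Call a tensor *good* if it is the diffusion tensor of a smooth enclosing family. We first show that a diffusion tensor $A$ is good whenever $A+c^2ww^\top$ is good, where $w\in\mathbb Z^d$.

Choose $p\in\mathbb Z^d\setminus\{0\}$ and $e\in\mathbb R^d$ with $p\cdot w=0$ and $p\cdot e=1$. Consider

$$A+\psi\,(we^\top-ew^\top),\qquad \psi=c\sqrt{2\,p\cdot Ap}\,\cos(2\pi p\cdot y).$$

Its symmetric part is $A$. Its corrector satisfies $\nabla_y\chi_\xi=\psi\,(w\cdot\xi)\,p/(p\cdot Ap)$, so its homogenized tensor is $A+c^2ww^\top$. A drift independent of $y$ is unchanged by homogenization. The claim follows from Lemmas A.1 and A.2(iii).

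Now let $A'$ be good and equal to $A_0$ outside a compact set $K\subset U$. Take $0\le\zeta\in C_c^\infty(U)$ with $\zeta=1$ on $K$, and put

$$\rho=1+N\zeta(x)\omega(y),\qquad A_1=(\rho A_0)^*/\langle\rho\rangle .$$

We have the variational formula

$$(\rho A_0)^*\xi\cdot\xi=\min_\chi\langle\rho A_0(\xi+\nabla\chi)\cdot(\xi+\nabla\chi)\rangle.$$

The choice $\chi=0$ gives $A_1\le A_0$. The choice $\chi=\chi_\xi^0$ gives $A_1\le CI/N$ on $K$. Hence $A_1\le A'$ everywhere for large $N$.

The difference $A'-A_1$ is a uniform limit of finite sums $\sum_jc_j^2w_jw_j^\top$ with $w_j\in\mathbb Z^d$. To see this, freeze it on a fine partition of unity by squares in $(\theta,x)$, diagonalize, and approximate the eigenvectors by rational vectors. Lemma A.2(i) and the preceding claim show that $A_1$ is good.

An enclosing family with diffusion tensor $A_1$ can be written as $((\rho A_0)^*,b,\langle\rho\rangle)$. It is the limit of $(\rho A_0,b,\rho)(x,kx)$, whose diffusion tensor is $A_0$. So $A_0$ is good.

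*Step 2: removing a bracket.* Let $X,Y$ be smooth vector fields, and let $\mathcal L=(A,b,1)$ be a smooth family with $A$ symmetric. We claim that if $\mathcal L+c[X,Y]$ encloses $\Sigma$, then so does some smooth family $\mathcal L+c_1X+c_2Y$.

Put $S=XY^\top-YX^\top$. For any function $\psi$,

$$\operatorname{div}(\psi S\nabla\varphi)=\psi[X,Y]\varphi+\operatorname{div}(\psi X)\,Y\varphi-\operatorname{div}(\psi Y)\,X\varphi .$$

Thus, for $\psi=c\,\omega(kx)$ and smooth $\alpha,\beta$ compactly supported in $U$, the model

$$\big(A-\psi S,\ \ b+\psi[X,Y]-\alpha X-\beta Y,\ \ 1\big)\tag{B.2}$$

has the required form.

The source term of its cell equation is $\operatorname{div}_y(\psi S\xi)$. Therefore $\chi_\xi=(X\cdot\xi)\chi^1+(Y\cdot\xi)\chi^2$, with smooth $\chi^1,\chi^2$ independent of $\xi$. Choose

$$\alpha=\langle\psi[X,Y]\cdot\nabla_y\chi^1\rangle,\qquad \beta=\langle\psi[X,Y]\cdot\nabla_y\chi^2\rangle .$$

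As $k\to\infty$, (B.2) then converges to $(A^*,b+c[X,Y],1)$.

It remains to show that $A^*\to A$ uniformly as $\delta\to0$. Test the cell equation with $e=\chi_\xi-\chi^0_\xi$. By (B.1) and the antisymmetry of $S$, all terms containing $\psi$ vanish, leaving

$$\langle A\nabla e\cdot\nabla e\rangle=-\langle A\nabla\chi_\xi^0\cdot\nabla e\rangle .$$

Hence $\|\nabla\chi_\xi\|_{L^2}\le C\delta^{d/2}|\xi|$. Using the cell equation and (B.1) again,

$$A^*\xi\cdot\xi'=\big\langle A(\xi+\nabla\chi_\xi)\cdot(\xi'+\nabla\chi^0_{\xi'})\big\rangle=A\xi\cdot\xi'+O(\delta^d|\xi||\xi'|).$$

Choosing first $\delta$ small and then $k$ large proves the claim.

By Step 1, some family $\mathcal L_0+v_\theta$ encloses $\Sigma$, with $v_\theta$ supported in a compact subset of $U$. Expand $v_\theta$ in the frame of brackets. Each use of Step 2 removes one bracket operation, so finitely many uses leave only the fields $g_i$. ∎

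## C Reduction to one meromorphic function

Fix a closed ball $H\subset U$ as the only hub. Its complement is connected. For a smooth real vector field $v$ compactly supported in $U\setminus H$, consider the coefficients $(A_0,b_0+v,1)$. Call their eigenvalues on $V$ *hub eigenvalues* and those on $V_0$ *Dirichlet eigenvalues*. The latter have negative real part by the maximum principle.

**Lemma C.1.** *One can choose $v$ so that no Dirichlet eigenvalue in $\mathbb C_R$ is a hub eigenvalue or belongs to $\Sigma$.*

*Proof.* Suppose that $\lambda\ne0$ and that nonzero $\varphi,\psi\in V$ satisfy $B_\lambda(\varphi,V_0)=0=B_\lambda(V_0,\psi)$. We claim that

$$\int(v'\cdot\nabla\varphi)\,\psi\ne0\quad\text{for some admissible field }v'.\tag{C.1}$$

A solution of a smooth second-order elliptic equation on a connected domain that vanishes on an open set vanishes identically (Aronszajn, 1957). So neither function vanishes on an open subset of $\mathcal X\setminus H$. If (C.1) failed, then $\nabla\varphi=0$ on some such open set. The equation would give $\lambda\varphi=0$ there, a contradiction.

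Fix a contour that avoids the hub eigenvalues and surrounds all those in $\mathbb C_R$, for all $v$ of small supremum norm. Let $E(v)\subset V$ be the corresponding spectral subspace. Define the following spaces.

- $W(v)$ is the largest invariant subspace of $E(v)$ contained in $V_0$.
- $W^*(v)$ is the analogous space for the transposed form.
- For $\lambda\in\Sigma$, $N_\lambda(v)$ is the kernel of $B_\lambda$ restricted to $V_0$.

Each is the kernel of a finite observability matrix or a Fredholm operator depending analytically on $v$. Their dimensions are therefore upper semicontinuous. Choose a small $v$ minimizing the sum of the dimensions. The dimensions are then locally constant, so the spaces have differentiable bases along each line $v+tv'$ near $t=0$. We show that all the spaces vanish.

If $0\ne\varphi\in N_\lambda$, extend it to a differentiable curve in $N_\lambda(v+tv')$. Differentiate its equation and test with a nonzero element $\psi$ of the transposed kernel. This gives $\int(v'\cdot\nabla\varphi)\psi=0$ for every $v'$, contradicting (C.1).

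If $W\neq0$, take an eigenvector $\varphi\in W$. Its eigenvalue $\lambda$ is a Dirichlet eigenvalue, so $\lambda\ne0$. Embed $W$ in the dual $V'$ by integration. The form $B_\lambda$ induces a Fredholm map $V_0/W\to V'/W$ of index $-1$. Hence some $\psi\ne0$ satisfies $B_\lambda(V_0,\psi)=0$ and $\int w\psi=0$ for all $w\in W$.

Extend $\varphi$ to a differentiable curve $\varphi_t\in W(v+tv')$. By invariance, the perturbed form satisfies $B^t_\lambda(\varphi_t,\cdot)=\int w_t\,(\cdot)$, where $w_t\in W(v+tv')$ and $w_0=0$. Thus $\dot w_0\in W$ and $\dot\varphi_0\in V_0$. Differentiating and testing with $\psi$ again contradicts (C.1). The same argument gives $W^*=0$.

Finally, suppose $\lambda\in\mathbb C_R$ is both a Dirichlet and a hub eigenvalue. Let $\varphi$ be a Dirichlet eigenfunction and $\psi$ a transposed hub eigenfunction. Since $W^*=0$, we have $\psi\notin V_0$. So $B_\lambda(\varphi,\cdot)$ vanishes on $V_0+\mathbb C\psi=V$. This gives $\varphi\in W=0$, a contradiction. ∎

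Fix this $v$. Let $Z(s)$ be the $1\times1$ matrix $Y(s)$. Let $q$ be the monic polynomial whose roots are the Dirichlet eigenvalues in $\mathbb C_R$, with multiplicity.

**Lemma C.2.** *The function $Z$ is real and meromorphic, and has the following properties.*

1. *Its poles in $\mathbb C_R$ are the roots of $q$, with the same multiplicities.*
2. *For every $R'$, we have $|Z(s)|\asymp|s|$ as $s\to\infty$ in $\mathbb C_{R'}$.*
3. *On $\operatorname{Re}s\ge0$, the function $Z(s)/s$ is holomorphic and $\operatorname{Re}Z(s)\ge0$.*

*Proof.* Part 1 follows from Lemmas A.3 and C.1.

For part 2, we have $Z=B_s(1,h^*)=s\int h^*$ and also $Z=B_s(\overline{h^*},h^*)$. For large $s\in\mathbb C_{R'}$ we have $|\arg s|\le2\pi/3$, and the drift term is $o(\|\nabla h^*\|^2+|s|\|h^*\|^2)$. Therefore

$$\tfrac14|s|\,\|h^*\|^2\le|Z|\le C|s|\,\|h^*\| .$$

This bounds $\|h^*\|$ from above. Since $\|h^*\|^2\ge|H|$, part 2 follows.

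The formula $Z/s=\int h^*$ gives the holomorphy in part 3. Outside $H$ we have $h(x)=\mathbb E_xe^{-s\tau}$, where $\tau$ is the hitting time of $H$. Thus $\operatorname{Re}h\le1$ when $\operatorname{Re}s\ge0$, with equality on $\partial H$. Green's formula gives

$$Z=s|H|+\int_{\partial H}A_0\nabla h\cdot\mathbf n,$$

with $\mathbf n$ pointing into $H$. Both terms have nonnegative real part. ∎

## D Assignment by a network of delays

A *delay network* consists of an integer $l\ge1$, numbers $M_1,\dots,M_l,\tau_0>0$, and nonzero finite positive measures $\nu_0,\dots,\nu_l,\kappa$ with compact support in $(0,\infty)$. Put

$$D_i=1+M_is\quad(i<l),\qquad D_l=1+M_ls+\hat\kappa(0)-\hat\kappa(s),$$

$$\Phi=\sum_{i=0}^l\frac{e^{-i\tau_0s}\,\hat\nu_i}{D_1\cdots D_i},\qquad \Xi=q\,D_1\cdots D_l\,\big(Z+\Phi(0)-\Phi\big).\tag{D.1}$$

Here $i$ is the summation index. The *characteristic function* $\Xi$ is real, is holomorphic near $\mathbb C_R$, and vanishes at $0$.

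**Proposition D.1.** *For some $r_0>0$, the characteristic functions of a family of delay networks enclose $\Sigma$. Only $\nu_0$ depends on $\theta$. It varies continuously in total variation, has constant mass, and is supported in a fixed compact subset of $(0,\infty)$.*

### D.1 Renewal laws with prescribed modes

Dickman's function is the continuous solution of $\mathfrak d=1$ on $[0,1]$ and $t\,\mathfrak d'(t)=-\mathfrak d(t-1)$ for $t>1$. We use the following facts (Tenenbaum, 2015, Chapter III.5). The function is positive and nonincreasing, and it decays faster than every exponential. With $\gamma_E$ denoting Euler's constant,

$$\hat{\mathfrak d}(z)=\exp\Big(\gamma_E+\int_0^z\frac{e^{-t}-1}{t}\,dt\Big),\qquad -\frac{\mathfrak d'(t)}{\mathfrak d(t)}=\log(t\log t)+O(1)\quad(t\to\infty).$$

In particular, $\hat{\mathfrak d}$ has no zeros, and $r=-\mathfrak d'/\mathfrak d$ has uniformly bounded oscillation on unit intervals.

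For $\ell\ge2$, let $\mathfrak p_\ell$ be the probability density proportional to $-\mathfrak d'$ on $[1,\ell]$. It is positive, decreasing and at most $2$ there.

**Lemma D.2.** *Given $R'>0$, for all large $\ell$ the only zero of $1-\hat{\mathfrak p}_\ell$ in $\mathbb C_{R'}$ is a simple zero at $0$.*

*Proof.* These functions vanish at $0$. They converge uniformly on $\mathbb C_{R'+1}$ to $1+\widehat{\mathfrak d'}(z)=z\hat{\mathfrak d}(z)$, which tends to $1$ at infinity there. Apply Hurwitz's theorem. ∎

**Lemma D.3.** *Let $0<a<R$. Let $\mathcal N$ be a finite conjugation-invariant multiset of nonreal points of $\mathbb C_R$ with real parts less than $-a$. There is a positive function $\alpha$ on $(0,\infty)$, with all exponential moments finite, such that the zeros of $1-\hat\alpha$ in $\mathbb C_R$ are exactly $\{-a\}\cup\mathcal N$.*

*Proof.* Multiplying $\alpha$ by $e^{-at}$ translates the zeros, so it suffices to treat $a=0$. Choose $c>0$ with $\operatorname{Re}z\le-2c$ on $\mathcal N$. For $z\in\mathcal N$, put

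$$\mu_z=\delta_0-S^{-1}e^{zt}\mathfrak p_\ell(t/S)\,dt,\qquad\text{so that}\qquad \hat\mu_z(s)=1-\hat{\mathfrak p}_\ell(S(s-z)).$$

The convolution of all the $\mu_z$ is a real compactly supported measure $\mu=\delta_0+\beta(t)\,dt$, with $|\beta(t)|\le2^{|\mathcal N|+1}S^{-1}e^{-2ct}$.

Choose $S_0$ so that $|\beta|\le\frac c3e^{-2ct}$ whenever $S\ge S_0$. Next choose $\ell$ by Lemma D.2 with $R'=2S_0R$. For $S\in[S_0,2S_0]$, the zeros of $\hat\mu$ in $\mathbb C_R$ are then exactly $\mathcal N$. Each $z$ is nonreal, so only countably many values of $S$ give some $\hat\mu_z$ a real zero. Fix $S\in[S_0,2S_0]$ outside this set.

As $\sigma\to+\infty$, the normalized measure $e^{\sigma t}|\mu_z|(dt)$ concentrates at the right endpoint of its support. Hence $|\hat\mu_z(-\sigma)|\big/\int e^{\sigma t}|\mu_z|(dt)\to1$. Pairing conjugate factors, we obtain $\eta>0$ such that

$$\hat\mu(-\sigma)=\prod_{z\in\mathcal N}|\hat\mu_z(-\sigma)|\ge\eta\int e^{\sigma t}|\mu|(dt)\qquad(\sigma\ge0).\tag{D.2}$$

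For large $T$, put $w(t)=e^{-ct}\mathfrak d(t/T)$ and $\alpha=-(\mu*w)'$. Then

$$1-\hat\alpha(s)=s\,\hat\mu(s)\,T\,\hat{\mathfrak d}(T(s+c))$$

has the required zeros, and $\alpha$ has all exponential moments.

It remains to prove positivity. Write $-w'=\sigma w$, where $\sigma(t)=c+r(t/T)/T\ge c$. Then

$$\alpha(t)=-\beta(t)+\int_{[0,t]}\sigma(t-\tau)\,w(t-\tau)\,\mu(d\tau).$$

For $t<T$, this is at least $-\frac c3e^{-2ct}+\frac{2c}3e^{-ct}>0$.

For $t\ge T$, take $T$ beyond the support of $\mu$, so that $\beta(t)=0$. The oscillation bound on $r$ gives

$$\sigma(t-\tau)\,w(t-\tau)=\sigma(t)\,w(t)\,e^{\sigma(t)\tau}\big(1+O(1/T)\big),$$

uniformly in $t\ge T$ and $\tau\in\operatorname{supp}\mu$. By (D.2), $\alpha(t)>0$ once $T$ is large. ∎

### D.2 A positive delay law that assigns the target

**Lemma D.4.** *There are numbers $0<a<\gamma<R$ and real meromorphic functions $\Phi_*$ and $G$ with the following properties.*

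1. *The functions $G$ and $G\Phi_*$ are holomorphic near $\mathbb C_R$. Also $\Phi_*(0)=1$ and $qG\,(Z+1-\Phi_*)=sP$.*
2. *The function $G$ has finitely many zeros in $\mathbb C_R$. One is a simple zero at $-a$, and the others have real part less than $-\gamma$. The product $qG$ does not vanish on $\Sigma$.*
3. *We have $\Phi_*-a/(s+a)=O(|s|^{-2})$ at infinity in $\mathbb C_{R+1}$. Moreover, $\Phi_*$ is the Laplace transform of a function $\nu$ with $|\nu(t)-ae^{-at}|\le\frac a2e^{-\gamma t}$.*

*Proof.* By Lemma C.2, we can choose $0<\gamma<R/2$ so that $\mathbb C_{2\gamma}$ contains no zero or pole of $Z+1$ and no point of $\Sigma$. The function $Z/(s(Z+1))$ is bounded there. So for small $a<\gamma$,

$$W=Z+1+aZ/s$$

has no zero in $\mathbb C_{2\gamma}$. The function $qW$ is holomorphic near $\mathbb C_R$, has finitely many zeros in $\mathbb C_R$, and is nonzero at the roots of $q$.

Let $S$ be the set consisting of these zeros and the points of $\Sigma$. It lies in $\operatorname{Re}s<-2\gamma$, and by Lemma C.1 it contains no root of $q$. Let $N\ge1$ exceed the orders of the zeros, and let $K=N|S|+\deg q+3$. Put

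$$E(s)=e^{-Ts}\,\frac{(s+a)\,p_T(s)}{(s+R+2)^K}.$$

Here $p_T$ is the real Hermite polynomial of degree less than $N|S|$ for which $P+qE-qW$ vanishes to order at least $N$ on $S$.

The coefficients of $p_T$ are fixed linear combinations of terms $T^je^{Tz}$ with $z\in S$, so they are $O(e^{-2\gamma T})$. Therefore

$$|qE/P|\le Ce^{-\gamma T}|s+a|\,(1+|s|)^{-4}\quad\text{on }\mathbb C_\gamma .$$

For fixed $T$, also $qE/P=O(|s|^{-3})$ at infinity in $\mathbb C_{R+1}$. Define

$$G=\frac{(s+a)(P+qE)}{qW},\qquad \Phi_*=\frac a{s+a}+\frac{sW}{s+a}\cdot\frac{qE}{P+qE}.$$

The interpolation makes $G$ holomorphic, with $G(z)=z+a\ne0$ for $z\in S$. Part 1 follows from the identities

$$G\Phi_*=\frac{a(P+qE)}{qW}+sE,\qquad Z+1-\frac a{s+a}=\frac{sW}{s+a}.$$

For large $T$, the two bounds on $qE/P$ give part 2 and the decay in part 3. They also show that $\Phi_*-a/(s+a)$ is holomorphic on $\mathbb C_\gamma$ and bounded there by $Ce^{-\gamma T}(1+|s|)^{-2}$. Laplace inversion along $\operatorname{Re}s=-\gamma$ gives the estimate for $\nu$. ∎

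### D.3 Proof of Proposition D.1

List the real zeros of $G$ in $\mathbb C_R$ other than $-a$, with multiplicity, as $-1/M_1,\dots,-1/M_{l-1}$. Apply Lemma D.3 to its nonreal zeros. Since $\hat\alpha(-a)=1$, we have $\hat\alpha(0)<1$. For now take

$$M_l=\tau_0=0,\qquad \kappa=\frac{\alpha\,dt}{1-\hat\alpha(0)},\qquad\text{so that}\qquad D_l=\frac{1-\hat\alpha}{1-\hat\alpha(0)} .$$

Then $D=D_1\cdots D_l$ has the same zeros as $G$ in $\mathbb C_R$, and $1/D$ is bounded at infinity there.

*Step 1: parameters.* The functions $1$ and $t^je^{-\lambda t}$, for distinct $\lambda\in\Sigma$ and $j\ge0$, are linearly independent on $[0,1]$. Since $qG\ne0$ on $\Sigma$, we can choose real bounded functions $\beta_\theta$ on $[0,1]$, linear in $\theta$, such that $\hat\beta_\theta(0)=0$ and $P$ divides $\theta+qG\hat\beta_\theta/s$. Put

$$\Xi^*_\theta=qD\,(Z+1-\Phi_*-\hat\beta_\theta)=s\,\frac DG\,\big(P(1+h_\theta)+\theta\big),$$

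where $h_\theta$ is holomorphic and linear in $\theta$.

For small $\theta$, the zeros in $\mathbb C_R$ stay bounded by Lemma C.2. They consist of $0$ and $n$ points near $\Sigma$. Near $\Sigma$ they are the zeros of $P+\theta/(1+h_\theta)$. Computing their power sums by contour integration gives $P_\theta=P+\theta+O(|\theta|^2)$. Fix $r_0$ so small that $\Xi^*_\theta$ encloses $\Sigma$ and $\nu+\beta_\theta>0$.

*Step 2: a positive decomposition.* Let $y_0(t)$ be the sum of the residues of $e^{st}\Phi_*(s)$ in $\mathbb C_R$. Shifting the inversion contour gives $\nu-y_0=O(e^{-(R+\eta)t})$ for some $\eta>0$.

Put $y_i=y_{i-1}+M_iy_{i-1}'$ for $1\le i<l$. Since $aM_i<1$, each $y_i$ is asymptotic to a positive multiple of $e^{-at}$. Thus all of them are positive on some interval $[T_0,\infty)$ with $T_0\ge1$. Since $e^{st}D\Phi_*$ has no poles in $\mathbb C_R$,

$$y_{l-1}(t)=\int_{-\infty}^ty_{l-1}(t')\,\alpha(t-t')\,dt'.\tag{D.3}$$

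For $T>T_0$, define the positive measures

$$\nu_0=(\nu+\beta_\theta)\mathbf 1_{[0,T]}\,dt,\qquad \nu_i=M_i\,y_{i-1}(T)\,\delta_T\quad(1\le i<l),$$

$$\nu_l=\frac{\mathbf 1_{t>T}}{1-\hat\alpha(0)}\Big(\int_{T_0}^Ty_{l-1}(t')\,\alpha(t-t')\,dt'\Big)dt .$$

Let $Y_i$ be the Laplace transform of $y_i\mathbf 1_{t>T}$. Integration by parts gives $D_iY_{i-1}=\hat\nu_i+Y_i$ for $i<l$. Equation (D.3) gives $D_lY_{l-1}=\hat\nu_l+e_T$, where $e_T$ is the transform of

$$\frac{\mathbf 1_{t>T}}{1-\hat\alpha(0)}\int_{-\infty}^{T_0}y_{l-1}(t')\,\alpha(t-t')\,dt' .$$

Let $\tilde e_T$ be the transform of $(\nu-y_0)\mathbf 1_{t>T}$. Combining these identities gives

$$\Phi_*+\hat\beta_\theta=\sum_{i=0}^l\frac{\hat\nu_i}{D_1\cdots D_i}+\frac{e_T}D+\tilde e_T .$$

Both errors are transforms of tails of fixed functions that are integrable against $e^{(R+\eta/2)t}$. They tend to zero uniformly on $\mathbb C_{R+\eta/2}$ as $T\to\infty$. So the functions (D.1) converge to $\Xi^*_\theta$ locally uniformly near $\mathbb C_R$. Their zeros stay bounded because $Z$ tends to infinity while $\Phi$ stays bounded there. Fix $T$ so that they enclose $\Sigma$.

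*Step 3: supports and positive parameters.* Truncate $\kappa$ and $\nu_l$ at $1/\delta$, shift all the measures to the right by $\delta$, and set $M_l=\tau_0=\delta$. This gives a family of delay networks. As $\delta\to0$, its characteristic functions converge locally uniformly to those of Step 2.

For large $s\in\mathbb C_R$, uniformly in small $\delta$, the Riemann–Lebesgue lemma gives $\operatorname{Re}D_l\ge1/2$. Hence $\Phi$ is bounded there and the zeros stay bounded. Lemma A.1 completes the proof. ∎

## E Realizing the network in the state space

**Proposition E.1.** *Some smooth family encloses $\Sigma$.*

*Proof.* Take the networks of Proposition D.1 and put $F_i=|\nu_i|+\dots+|\nu_l|$.

*Step 1: geometry.* Write $x=(x_1,x')$. Choose an open interval $I_0$ containing disjoint closed intervals $I_l<\dots<I_1$. Choose concentric closed cubes $Q_0\supset\dots\supset Q_l$ in $\mathbb R^{d-1}$ with $\Gamma|Q_i|=F_i$, and put $Q_{l+1}=\emptyset$. With $I_0$ short and $\Gamma$ large, we can place $\overline{I_0}\times Q_0$ in the interior of $H$.

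Choose an open box $I'\times Q'$ whose closure lies in the interior of $I_l\times Q_l$. Define $\Gamma'$ by $\Gamma'|Q'|=F_l|\kappa|$. The new hubs are

$$H_0=H\setminus(I_0\times\operatorname{int}Q_0),\qquad H_i=(I_i\times Q_i)\setminus(I'\times Q')\quad(1\le i\le l).$$

They are disjoint, and their interiors are connected because $d\ge2$. Let $\Omega=H\setminus\bigcup_iH_i$.

On $\Omega$, take $A=\varepsilon I$. Take $b=\Gamma'e_1$ in $I'\times Q'$ and $b=\Gamma e_1$ in the rest of $\Omega$. Up to a null set, the maximal segments of $\Omega$ parallel to $e_1$ form the following bundles.

| Segments | Cross-section | Prescribed law of the transit time |
|---|---|---|
| $H_0\to H_i$, for $0\le i\le l$ | $Q_i\setminus Q_{i+1}$ | $\nu_i$ |
| $H_i\to H_{i-1}$, for $1\le i\le l$ | $Q_i$ | $F_i\,\delta_{\tau_0}$ |
| $H_l\to H_l$ | $Q'$ | $F_l\,\kappa$ |

In each row, the flux measure $|b|\,dx'$ has the same mass as the prescribed law. Choose $\rho$ constant on each segment so that the transit time $\int\rho\,dx_1/|b|$ has that law under the flux measure. Using quantile functions makes $\rho$ continuous in measure in $\theta$, and uniformly bounded above and below. At each hub, inflow equals outflow.

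On the hubs take $A=I$, $b=0$ and constant $\rho$, with total mass $|H|$ on $H_0$ and $F_iM_i$ on $H_i$. Outside $H$ keep $(A_0,b_0+v,1)$. Let $V$ consist of the functions constant on each hub.

*Step 2: the characteristic matrix.* On each component of $\Omega$, conjugation by $e^{|b|x_1/(2\varepsilon)}$ shows that the Dirichlet eigenvalues are real and at most $-|b|^2/(4\varepsilon\sup\rho)$. By Lemma A.3, for small $\varepsilon$ the eigenvalues in $\mathbb C_R$ are therefore the zeros of $q\det Y^\varepsilon$. Here

$$Y^\varepsilon=\operatorname{diag}(Z,F_1M_1s,\dots,F_lM_ls)+\tilde Y^\varepsilon,$$

and $\tilde Y^\varepsilon$ is the contribution of $\Omega$.

Choose smooth functions $0\le\eta_i\le1$ equal to $\delta_{ij}$ near $H_j$. Integration by parts gives

$$\tilde Y^\varepsilon_{ij}=\int_\Omega h_j^\varepsilon\,\big(-\varepsilon\Delta\eta_i+b\cdot\nabla\eta_i+s\rho\eta_i\big)\,dx.\tag{E.1}$$

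The boundary terms vanish because $h_j^\varepsilon\eta_i$ is constant on each hub and the net flux there is zero.

Let $X_t=x+bt+\sqrt{2\varepsilon}\,W_t$, and let $\tau$ be its exit time from $\Omega$. The Feynman–Kac formula reads

$$h_j^\varepsilon(x)=\mathbb E_x\Big[\exp\Big(-s\int_0^\tau\rho(X_t)\,dt\Big);\ X_\tau\in H_j\Big].$$

The time $\tau$ is at most the time the first coordinate needs to advance by $|I_0|$. Each fixed exponential moment of $\tau$ is thus bounded as $\varepsilon\to0$. So the formula holds on $\mathbb C_{R+1}$ by analytic continuation, and $|h_j^\varepsilon|\le C$ there.

We may choose $\int_\Omega\eta_i$ as small as we like. For every $\delta>0$, (E.1) therefore gives

$$|\tilde Y^\varepsilon_{ij}(s)|\le\delta|s|+C_\delta\quad\text{on }\mathbb C_R,$$

uniformly in $\theta$ and small $\varepsilon$. The diagonal part dominates for large $|s|$, so the eigenvalues in $\mathbb C_R$ stay bounded.

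*Step 3: the limit $\varepsilon\to0$.* For almost every $x$, the straight path exits $\Omega$ transversally through the interior of a face. Hence the exit time and the exit hub converge almost surely. Continuity of translations in $L^1$ gives convergence of $\int_0^\tau\rho(X_t)\,dt$ in $dx\otimes\Pr$ measure. This remains true when $\theta$ converges along with $\varepsilon$.

By the moment bound, $h_j^\varepsilon\to h^0_j$ in $L^1(\Omega)$. On a segment ending at $H_j$, the limit is $e^{-st}$, where $t$ is the remaining transit time. On the other segments it is zero.

Along each segment, $b\cdot\nabla h_j^0=s\rho h_j^0$. So (E.1) tends to the integral of $b\cdot\nabla(h_j^0\eta_i)$ over the segments. Evaluating at their endpoints, the nonzero entries of the limit matrix are

$$Y_{00}=Z+F_0-\hat\nu_0,\qquad Y_{0i}=-\hat\nu_i,\qquad Y_{ii}=F_iD_i,\qquad Y_{i,i-1}=-F_ie^{-\tau_0s}\qquad(i\ge1).$$

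Eliminating the last $l$ rows and using $\Phi(0)=F_0$ gives

$$q\det Y=F_1\cdots F_l\;\Xi .$$

The convergence of $q\det Y^\varepsilon$ is locally uniform near $\mathbb C_R$ by Vitali's theorem. By Lemma A.1, the models enclose $\Sigma$ for small $\varepsilon$.

*Step 4: removing the hubs.* Apply Lemma A.2(ii) with $S=\bigcup_iH_i$ to obtain an enclosing family on $H^1$. Extend its coefficients outside $\Theta$ by radial projection, and mollify them in $(\theta,x)$ near $H$. Lemma A.2(i) gives a smooth enclosing family. ∎

## F Proofs of Theorem 3.1 and Corollary 3.4

*Proof of Theorem 3.1.* Proposition E.1, Proposition B.1 and Lemma A.1 prove the last assertion. Hence (a)$\Rightarrow$(b). Taking $\Sigma=\emptyset$ gives (b)$\Rightarrow$(c).

Suppose (a) fails. Then the brackets have rank less than $d$ on some nonempty open set. Near a point $x_*$ where this rank is maximal within that set, it is constant. Frobenius' theorem gives a smooth function $y$ near $x_*$ with $y(x_*)=0$, $dy\ne0$ and $g_iy=0$ for all $i$. On a fixed small ball about $x_*$, for every feedback $u$,

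$$\mathcal L_u(y^2)=\mathcal L_0(y^2)\ge c>0 .$$

Consider balls $B_r\subset B_\delta$ about $x_*$ inside this one, and let $u$ be supported in $B_r$. For smooth real $\phi$ with $|\phi|\le1$, put $\varphi_u=(1-\mathcal L_u)^{-1}\phi$ and $e=\varphi_u-\varphi_0$. Then $|\mathcal L_u\varphi_u|\le2$. By elliptic regularity, $\varphi_0$ is Lipschitz with a constant independent of $\phi$.

Apply the maximum principle to the subsolutions $\pm(\varphi_u-\varphi_0(x_*))+2y^2/c$. This gives

$$\max_{\overline{B_\delta}}|e|\le\max_{\partial B_\delta}|e|+C\delta .$$

Outside $B_r$ we have $(1-\mathcal L_0)e=0$. Hence

$$|e(x)|\le\mathbb E_x[e^{-\tau_r}]\,\max_{\overline{B_r}}|e|,$$

where $\tau_r$ is the hitting time of $\overline{B_r}$ for the uncontrolled process. Points are polar when $d\ge2$. So for small $r$, the expectation is at most $1/2$ on $\partial B_\delta$. The two estimates give $\|e\|_\infty\le2C\delta$.

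Thus $(1-\mathcal L_u)^{-1}\to(1-\mathcal L_0)^{-1}$ in norm as $r\to0$, uniformly over feedbacks supported in $B_r$. The generalized eigenfunctions of $\mathcal L_0$ span a dense subspace of $L^2$ (Agmon, 1962), so $\mathcal L_0$ has an eigenvalue $\lambda\ne0$. For small $r$, every such $\mathcal L_u$ has an eigenvalue within $|\lambda|/2$ of $\lambda$. Hence (c) fails. ∎

*Proof of Corollary 3.4.* Take any feedbacks $u^1,u^2$. Put $R=\log(1/\varepsilon)$, and let $\Sigma$ be the nonzero part of $\operatorname{sp}_R(\mathcal L_{u^1})$. It is an $(R+1)$-target.

The bracket-generating points form an open set, so we can choose one that is not an initial state. Apply Theorem 3.1 in a ball about it, with $\mathcal L_{u^2}$ in place of $\mathcal L_0$. We obtain a feedback $u$ that equals $u^2$ outside the ball and satisfies $\Lambda[\mathscr K(u)]=\Lambda[\mathscr K(u^1)]$.

Driven by the same noise, the trajectories under $u$ and $u^2$ agree until they hit the ball. By polarity, the probability of this within the given horizons tends to zero with the radius. So $J^u\to J^{u^2}$. This proves one inequality, and the other is immediate. ∎

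## G Proof of Theorem 4.1

The implication (c)$\Rightarrow$(b) is immediate. The eigenfunction of a fixed mode is an eigenfunction of every closed loop, so (b)$\Rightarrow$(a).

**(a)$\Rightarrow$(b).** Let $\pi$ be the invariant law of $\mathcal L_0$, which has a positive density. Let $E$ consist of the real functions in the spectral subspace of the nonzero eigenvalues in $\mathbb C_R$. Then $\pi$ vanishes on $E$. If $E=0$, no control is needed, so assume $E\neq0$. Fix a bound $\varepsilon>0$ for the feedbacks.

*Step 1: cancelling the slow modes.* Consider the functionals on $E$ given by

$$\varphi\mapsto\pi\Big(\sum_iu_i\,g_ie^{t\mathcal L_0}\varphi\Big),\qquad 0<t<1,\quad\|u\|_\infty\le\varepsilon .$$

Their common kernel is invariant under $\mathcal L_0$ and is annihilated by every $g_i$. By (a), it is zero. Choose finitely many pairs $(u^j,t_j)$ whose functionals form a basis of the dual of $E$ together with the negatives of that basis. Put

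$$\mathscr P_j=e^{(T_0-t_j-h)\mathcal L_0}\,e^{h\mathcal L_{u^j}}\,e^{t_j\mathcal L_0}.$$

This is the Markov operator of a schedule of length $T_0$ that applies $u^j$ for time $h$ and no control otherwise.

For small $h$ and then large $T_0$, the functionals $\varphi\mapsto h^{-1}\mathscr P_j\varphi(x)$ on $E$ are arbitrarily close to the chosen ones, uniformly in $x$. Project the vector of equal weights orthogonally onto the space of linear relations among them, and normalize. This gives smooth probabilities $p_j(x)>0$ such that $\mathscr P=\sum_jp_j\mathscr P_j$ vanishes on $E$.

Let $\|\cdot\|_\circ$ denote the operator norm on $C(\mathcal X)$ modulo constants. On the spectral complement of $E$ and the constants, the semigroup decays faster than $e^{-Rt}$. So for some $T>T_0$,

$$e^{Rt}\,\big\|\mathscr Pe^{(t-T_0)\mathcal L_0}\big\|_\circ\le\tfrac12\qquad(t\ge T).\tag{G.1}$$

*Step 2: a clock without slow modes.* Let $\tau$ have density $\mathfrak p_\ell(t/T)/T$, with $\ell$ chosen by Lemma D.2 for $R'=RT$. In particular, $T\le\tau\le\ell T$.

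The controller runs in cycles and counts the ticks of a Poisson clock of rate $k>2R$. At the start of a cycle it draws $j$ with probabilities $p_j(x)$, and independently draws $N=\lceil k\tau\rceil$. After $i$ ticks it applies the feedback that schedule $j$ prescribes at time $i/k$, taken to be zero after $T_0$. It restarts at the $N$-th tick. There are finitely many states $(j,N,i)$.

Suppose $\mathcal L\varphi=s\varphi$ with $s\in\mathbb C_R$ and $\varphi\ne0$. Let $\psi(x)$ be the average of $\varphi(x,\cdot)$ over the initial draw. Each component of $\varphi$ is obtained from the next by an operator $k(k+s-\mathcal L_u)^{-1}$, and the last is obtained from $\psi$. Hence $\psi$ determines $\varphi$, and

$$\psi=\mathbb E\big[e^{-s\tau_k}\mathscr Q_k\big]\psi .$$

Here $\tau_k$ is the duration of the cycle, and $\mathscr Q_k$ is its Markov operator conditional on $N$ and the tick times.

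The law of large numbers and norm continuity of the semigroups at positive times give

$$(\tau_k,\mathscr Q_k)\to\big(\tau,\mathscr Pe^{(\tau-T_0)\mathcal L_0}\big)$$

in probability as $k\to\infty$. The moments $\mathbb Ee^{2R\tau_k}$ stay bounded. By (G.1), $\mathbb E[e^{R\tau_k}\|\mathscr Q_k\|_\circ]<1$ for large $k$. Thus $\psi$ is a nonzero constant, and

$$F_k(s):=\mathbb Ee^{-s\tau_k}=\sum_i\Pr(N=i)\,(1+s/k)^{-i}=1 .$$

We have $F_k(s)\to\hat{\mathfrak p}_\ell(Ts)$ locally uniformly. Since $\mathfrak p_\ell$ has bounded variation and compact support, summation by parts gives

$$|sF_k(s)|\le Ck\sum_i\big|\Pr(N=i+1)-\Pr(N=i)\big|\le C\quad\text{on }\mathbb C_R .$$

By Lemma D.2 and Hurwitz's theorem, for large $k$ the only solution of $F_k(s)=1$ in $\mathbb C_R$ is $s=0$. Then $\varphi$ is constant. The eigenvalue $0$ is algebraically simple because the semigroup is bounded.

**(b)$\Rightarrow$(c).** We use the following case of the theorem of Boyle and Handelman (1991). Suppose a finite conjugation-invariant multiset of nonzero complex numbers contains $1$ once, has all other members in the open unit disc, and has all power sums positive. Then it is the nonzero spectrum of a primitive nonnegative real matrix.

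Choose $r>2R$ so that $|1+\lambda/r|<1$ for all $\lambda\in\Sigma$. Take the multiset consisting of $1$, the numbers $1+\lambda/r$, and enough copies of $1/2$ to make all power sums positive. This is possible because the power sums without these copies tend to $1$.

Conjugating the resulting matrix by a positive diagonal matrix makes it a stochastic matrix $S$. The Markov generator $Q=r(S-I)$ satisfies $\operatorname{sp}_R(Q)=\{0\}\cup\Sigma$.

Run this chain independently alongside the controller from (b). Triangularizing $Q$ shows that the eigenvalues of the joint generator are the sums of the eigenvalues of the two factors, with multiplicity. Those in $\mathbb C_R$ are exactly $\{0\}\cup\Sigma$. ∎
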